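\documentclass{article}
\usepackage[centering,total={410pt,610pt}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arccot}{arccot}

\title{On the optimal linear convergence factor of the relaxed proximal point algorithm with momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal point algorithm (PPA) with parameter $c$ converges linearly when the inverse of the maximal monotone operator is Lipschitz continuous at the origin with modulus $a$. Gu and Yang found the exact factor of the relaxed PPA in this setting. With $t=a/c$, it is at best $t^2/(1+t^2)$ for the squared distance. Restarting Halpern's iteration gives about $1-0.736/t$ for large $t$. We add one constant momentum term to the relaxed PPA and obtain an explicit tight factor $\varrho_*(t)$, which is smaller than both bounds for every $t>0$. It equals $1/3$ at $t=1$ and behaves like $1-1.201/t$ for large $t$. We prove that no stationary linear scheme, of any finite memory, has a smaller factor when the error bound is imposed along the iterates. For arbitrary deterministic methods and a globally Lipschitz inverse, we prove an explicit lower bound that behaves like $1-1.540/t$.
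\end{abstract}

\section{Introduction}\label{sc:intro}

The \emph{proximal point algorithm} (PPA) of Martinet \cite{Mar70} and Rockafellar \cite{Roc76} finds a zero of a maximal monotone operator by iterating its resolvent. The method of multipliers, Douglas--Rachford splitting and the alternating direction method of multipliers are all instances of it \cite{EB92}. The progress that can be guaranteed per resolvent evaluation is therefore a basic quantity. We review only the work on this question that is closest to ours.

Rockafellar \cite{Roc76} assumed that the inverse operator is Lipschitz continuous at the origin with modulus $a$. He showed that the squared distance to the solution eventually contracts by $t^2/(1+t^2)$, where $t=a/c$ and $c$ is the proximal parameter. Tao and Yuan \cite{TY18} treated the relaxed PPA, and Gu and Yang \cite{GY19} determined its exact factor for every relaxation parameter in $(0,2)$. Ouyang \cite{Ouy22} used the same factor to study inexact iterations under metric subregularity. These results give $O(t^2)$ evaluations per digit of accuracy for large $t$.

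The order can be reduced to $O(t)$ by restarts. Halpern's iteration \cite{Hal67}, or equivalently the accelerated PPA, has residual $O(1/N)$ after $N$ steps \cite{Lie21,Kim21}, with a constant that cannot be improved \cite{PR22}. Restarted methods under error bounds are analyzed in \cite{AHLL23,LY24} and, recently, in \cite{DLY26}. A lower bound of the same order is given in \cite{AHLL23} for primal-dual methods. Restarting gives the best guarantee known to us for large $t$, but it does not identify the best convergence factor.

\subsection{Contributions}
We study the relaxed PPA with a constant momentum term, under the regularity condition of \cite{Roc76,TY18,GY19}. The scheme uses one resolvent evaluation per iteration and no restarts.
\begin{itemize}
\item Theorem \ref{thm:main} gives a factor for all admissible relaxation and momentum parameters, and this factor is tight on an explicit region. Without momentum, the tight case reduces to the first case of \cite[Theorem 3.1]{GY19}.
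\item Theorem \ref{thm:best} gives parameters for which the factor $\varrho_*$ satisfies
\begin{equation}\label{rhostar}
\frac{1-\varrho_*}{1+\varrho_*}=\max_{0<s<1}K(s),\qquad K(s):=\frac{2ts\,(1-s^2)}{(t^2+s^2)(1+s^2)}.
\end{equation}
For every $t>0$, it is strictly smaller than each factor in \cite{GY19} and than the restart bound (Proposition \ref{prop:compare}).
\item Regularity enters both our proof and that of \cite{GY19} only through an error bound at the iterates. Under that hypothesis, $\varrho_*$ is exactly optimal among all stationary linear multistep schemes (Theorem \ref{thm:stationary}).
\item Theorem \ref{thm:all} gives a lower bound for all deterministic methods. It does not match $\varrho_*$, but the ratio of the two exponents tends to a limit below $1.282$ as $t\to\infty$.
\end{itemize}

Several ideas come from earlier work. Our iteration has the form of the fast Krasnosel'ski\u{\i}--Mann method \cite{BN23,BCF24}, with its time-varying coefficients replaced by constants. Combining inequalities between consecutive iterates into a quadratic Lyapunov function is standard \cite{LRP16,ZBLG20}. Limits for stationary methods in other problem classes appear in \cite{ASS15,LS19,ZBLG20}, and counterexamples obtained by interpolating rotating trajectories appear in \cite{GTD23}. Theorem \ref{thm:all} applies the classical conformal mapping argument \cite{EN83,Azi20} together with a resisting oracle \cite{NY83,PR22}.

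\subsection{Notation and organization}
We work in $\R^n$ with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The proofs in Section \ref{sc:factor} hold unchanged in any real Hilbert space. We write $J_{cT}:=(I+cT)^{-1}$ and $\zer(T):=T^{-1}(0)$. The space $\C^d$ is identified with $\R^{2d}$, so that $\langle x,y\rangle=\re\sum_j x_j\bar y_j$. The golden ratio is $\varphi:=(1+\sqrt5)/2$.

Section \ref{sc:scheme} states the scheme, the assumptions and the known bounds. Section \ref{sc:factor} proves the new bounds, Section \ref{sc:optimal} examines their optimality, and Section \ref{sc:conclusions} concludes.

\section{Relaxed PPA with momentum}\label{sc:scheme}
Let $T:\R^n\rightrightarrows\R^n$ be maximal monotone, let $c>0$, and let
\begin{equation}\label{range}
0\le\beta<1,\qquad 0<\gamma<2(1-\beta).
\end{equation}
From arbitrary $z^0,z^1\in\R^n$, for instance $z^1=z^0$, we iterate
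\begin{subequations}\label{scheme}
\begin{align}
\tilde z^k&:=J_{cT}(z^k),\qquad r^k:=2\tilde z^k-z^k, && k\ge0,\\
z^{k+1}&:=(1-\gamma)z^k+\gamma\tilde z^k+\beta(r^k-r^{k-1}), && k\ge1.
\end{align}
\end{subequations}
The relaxed PPA is the case $\beta=0$. Throughout, $a>0$ and $t:=a/c$. We use either of the following assumptions.

\begin{assumption}\label{as:Lip}
$\zer(T)=\{z^*\}$, and there is $\tau>0$ such that $\|z-z^*\|\le a\|w\|$ for all $w\in T(z)$ with $\|w\|\le\tau$.
\end{assumption}

\begin{assumption}\label{as:EB}
There are $z^*\in\zer(T)$ and $k_0\ge0$ such that
\begin{equation}\label{EB}
\|\tilde z^k-z^*\|\le t\,\|z^k-\tilde z^k\|\qquad\text{for all }k\ge k_0 .
\end{equation}
\end{assumption}

\begin{remark}\label{rem:implies}
Since $(z^k-\tilde z^k)/c\in T(\tilde z^k)$, Assumption \ref{as:Lip} implies Assumption \ref{as:EB} whenever $z^k-\tilde z^k\to0$. We show below that this always happens for \eqref{scheme}. If $\tau=\infty$, one can take $k_0=0$.
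\end{remark}

For $\beta=0$, Gu and Yang \cite[Theorem 3.1]{GY19} deduced from \eqref{EB} the tight bound
\begin{equation}\label{GY}
\|z^{k+1}-z^*\|^2\le\max\Bigl\{1-\frac{\gamma(2-\gamma)}{1+t^2},\Bigl(1-\frac{\gamma}{1+t}\Bigr)^2\Bigr\}\|z^k-z^*\|^2 .
\end{equation}
The maximum equals its first entry exactly when $t^2+\gamma\ge1$. Its least value, attained at $\gamma=1$, is $\varrho_{\rm GY}:=t^2/(1+t^2)$.

Halpern's iteration $z^{k+1}=(z^0+(k+1)r^k)/(k+2)$ satisfies $\|z^{N-1}-\tilde z^{N-1}\|\le\|z^0-z^*\|/N$ \cite{Lie21,Kim21}. By \eqref{EB}, restarting it from $\tilde z^{N-1}$ multiplies the squared distance by at most $(t/N)^2$ per $N$ evaluations. With the best period, the resulting factor per evaluation is
\begin{equation}\label{restart}
\varrho_{\rm R}:=\min_{N\in\{1,2,\ldots\}}(t/N)^{2/N}\ \ge\ e^{-2/(et)},
\end{equation}
and $-\log\varrho_{\rm R}\sim 2/(et)$ as $t\to\infty$.

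\section{Linear convergence factor}\label{sc:factor}
Fix $z^*\in\zer(T)$ and put
\[
u^k:=z^k-z^*,\qquad y^k:=\tilde z^k-z^*,\qquad g^k:=z^k-\tilde z^k,\qquad \delta:=1-\beta-\gamma .
\]
Then $u^k=y^k+g^k$, condition \eqref{range} gives $|\delta|<1-\beta$, and \eqref{scheme} becomes
\begin{equation}\label{rec}
u^{k+1}=(1+\beta)y^k+\delta g^k-\beta(y^{k-1}-g^{k-1}).
\end{equation}
The monotonicity of $T$ gives
\begin{equation}\label{mono}
S_k:=\langle y^k,g^k\rangle\ge0,\qquad M_k:=\langle y^k-y^{k-1},g^k-g^{k-1}\rangle\ge0 .
\end{equation}
In particular, $\|y^k\|^2+\|g^k\|^2\le\|u^k\|^2$. The inequality $M_k\ge0$ plays no role in a one-step analysis, and it is the source of our improvement.

Define
\begin{equation}\label{PhiQ}
\Phi(q):=\frac{t^2(1+\beta)^2q}{(q+\beta)^2}+\frac{\delta^2q}{(q-\beta)^2},\qquad Q(q):=q^2-\delta q-\beta,
\end{equation}
and
\begin{equation}\label{rho}
\begin{gathered}
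\varrho_u:=\inf\{q>\beta:\Phi(q)\le1+t^2\},\qquad
\varrho_0:=\tfrac12\bigl(\delta+\sqrt{\delta^2+4\beta}\,\bigr),\\
\varrho:=\max(\varrho_u,\varrho_0).
\end{gathered}
\end{equation}
The function $\Phi$ is strictly decreasing on $(\beta,\infty)$ and $\Phi(1)<1+t^2$, so $\varrho_u<1$. The roots of $Q$ are $\varrho_0$ and a nonpositive number, and $Q(1)=\gamma>0$, so $\varrho_0<1$. If $\beta>0$, then $Q(\beta)=\beta(2\beta+\gamma-2)<0$ and hence $\varrho_0>\beta$. If $\beta=0$, then $\varrho_u>0$. In all cases,
\begin{equation}\label{rhoprop}
\beta<\varrho<1,\qquad \Phi(\varrho)\le1+t^2,\qquad Q(\varrho)\ge0 .
\end{equation}

For a trial factor $q\in(\beta,1]$, let
\[
\xi:=\frac{1+\beta}{q+\beta},\qquad \eta:=\frac{\delta}{q-\beta},\qquad \sigma:=1-q\xi\eta,\qquad \mu:=\sigma-\beta(\xi-\eta),
\]
so that $\Phi(q)=q(t^2\xi^2+\eta^2)$. For $k\ge0$, let
\begin{equation}\label{Lyap}
\begin{aligned}
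w^k&:=u^{k+1}-\beta(\xi y^k-\eta g^k),\\
D_k&:=(1-q\eta^2)\|g^k\|^2-(q\xi^2-1)\|y^k\|^2,\\
V_k&:=\|w^k\|^2+qD_k+2q\mu S_k .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:key}
Let $q\in(\beta,1]$ and $Q(q)\ge0$. Then $\mu\ge\frac{q-\beta^2}{q(1+q)}\,\sigma\ge0$, and
\begin{equation}\label{key}
V_k\le qV_{k-1}-(q^2-\beta^2)D_{k-1}\qquad\text{for all }k\ge1 .
\end{equation}
\end{lemma}
\begin{proof}
From $Q(q)\ge0$ we get $\delta\le q-\beta/q\le q-\beta$, so $\eta\le1\le\xi$. Put
\[
\nu:=(q^2+\beta^2)\sigma-q\beta(1+q)(\xi-\eta).
\]
Substituting for $\sigma$ and $\xi$, and collecting the terms in $\eta$, gives
\[
(q+\beta)\nu=(q-\beta^2)\bigl(q^2-\beta-q(q-\beta)\eta\bigr)=(q-\beta^2)Q(q)\ge0 .
\]
Hence $\sigma\ge0$ and $\beta(\xi-\eta)\le\frac{q^2+\beta^2}{q(1+q)}\sigma$, which proves the first claim.

By \eqref{rec} and \eqref{Lyap},
\begin{align*}
w^k&=q(\xi y^k+\eta g^k)-\beta(y^{k-1}-g^{k-1}),\\
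w^{k-1}&=(y^k+g^k)-\beta(\xi y^{k-1}-\eta g^{k-1}).
\end{align*}
Expanding both squares yields
\begin{equation}\label{expand}
\begin{aligned}
\|w^k\|^2-q\|w^{k-1}\|^2={}&-q(D_k+2\sigma S_k)+\beta^2(D_{k-1}-2\sigma S_{k-1})\\
&+2q\beta(\xi-\eta)\bigl(\langle y^k,g^{k-1}\rangle+\langle y^{k-1},g^k\rangle\bigr).
\end{aligned}
\end{equation}
The last bracket equals $S_k+S_{k-1}-M_k$. Therefore
\[
V_k-qV_{k-1}=-(q^2-\beta^2)D_{k-1}-2\nu S_{k-1}-2q\beta(\xi-\eta)M_k ,
\]
and \eqref{key} follows from \eqref{mono}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $T$ be maximal monotone with $\zer(T)\ne\emptyset$, and let $\{z^k\}$ be generated by \eqref{scheme} with parameters satisfying \eqref{range}.
\begin{itemize}
\item[(i)] We have $\sum_k\|z^k-\tilde z^k\|^2<\infty$. Hence Assumption \ref{as:Lip} implies Assumption \ref{as:EB}.
\item[(ii)] Let Assumption \ref{as:EB} hold, and take $q=\varrho$ in \eqref{Lyap}. Then, for all $k>k_0$,
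\begin{equation}\label{mainbound}
0\le V_k\le\varrho V_{k-1}\quad\text{and}\quad
\|u^k\|^2\le C\varrho^{\,k-k_0}\bigl(\|u^{k_0}\|^2+\|u^{k_0+1}\|^2\bigr),
\end{equation}
where $C$ depends only on $t$, $\beta$ and $\gamma$.
\end{itemize}
\end{theorem}
\begin{proof}
For (i), apply Lemma \ref{lem:key} with $q=1$. Then $\xi=1$ and $|\eta|<1$, so $D_k=(1-\eta^2)\|g^k\|^2$ and $V_k\ge0$. Summing \eqref{key} gives $(1-\beta^2)(1-\eta^2)\sum_k\|g^k\|^2\le V_0$. Now use Remark \ref{rem:implies}.

For (ii), the lemma applies with $q=\varrho$ by \eqref{rhoprop}. Moreover,
\[
q\xi^2-1=\frac{(1-q)(q-\beta^2)}{(q+\beta)^2}>0,\qquad 1-q\eta^2\ge t^2(q\xi^2-1),
\]
where the second inequality is $\Phi(q)\le1+t^2$. Thus \eqref{EB} gives $D_k\ge0$ for $k\ge k_0$. All three terms of $V_k$ are then nonnegative, and \eqref{key} proves the first part of \eqref{mainbound}.

For $k\ge k_0$, the lower bound on $\mu$ gives
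\[
q\|\xi y^k-\eta g^k\|^2=\|u^k\|^2-D_k-2(2-\sigma)S_k\le\|u^k\|^2+2\sigma S_k\le\|u^k\|^2+\frac{1+q}{q-\beta^2}V_k .
\]
By the definition of $w^k$, it follows that $\|u^{k+1}\|\le\beta q^{-1/2}\|u^k\|+C_1\sqrt{V_k}$ with $C_1=C_1(q,\beta)$. The numbers $b_k:=q^{-(k-k_0)/2}\|u^k\|$ therefore satisfy
\[
b_{k+1}\le(\beta/q)\,b_k+C_1\sqrt{V_{k_0}/q}.
\]
Here $\beta/q<1$, and $V_{k_0}$ is at most a constant times $\|u^{k_0}\|^2+\|u^{k_0+1}\|^2$. This proves the second part of \eqref{mainbound}.
\end{proof}

\begin{remark}
For $\beta=0$ we have $\varrho_u=1-\gamma(2-\gamma)/(1+t^2)$, and $\varrho_u\ge\varrho_0$ is equivalent to $t^2+\gamma\ge1$. Since $w^k=u^{k+1}$, identity \eqref{expand} then gives exactly \eqref{GY}. For $\beta=0$ and $t^2+\gamma<1$, the bound \eqref{GY} is sharper than Theorem \ref{thm:main}, but that region never contains the best $\gamma$.
\end{remark}

We now choose the parameters on the curve $\varrho_u=\varrho_0$. The function $K$ in \eqref{rhostar} satisfies
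\[
\frac{sK'(s)}{K(s)}=\frac{t^2-s^2}{t^2+s^2}-\frac{4s^2}{1-s^4},
\]
and the right side decreases strictly from $1$ to $-\infty$ on $(0,1)$. So $K$ has a unique maximizer in $(0,1)$, characterized by
\begin{equation}\label{seq}
\frac{t^2-s^2}{t^2+s^2}=\frac{4s^2}{1-s^4},\qquad 0<s<\min(1,t).
\end{equation}
This is a cubic equation in $s^2$.

\begin{theorem}\label{thm:best}
Let $s$ solve \eqref{seq}, and set
\begin{equation}\label{best}
\theta:=\frac{t-s}{t+s},\qquad \varrho_*:=\frac{\theta^2+s^2}{1+\theta^2s^2},\qquad
\beta:=\theta\varrho_*,\qquad \gamma:=(1+\theta)(1-\varrho_*).
\end{equation}
Then \eqref{rhostar} and \eqref{range} hold, and $\varrho_u=\varrho_0=\varrho_*$. Hence, under Assumption \ref{as:Lip} or Assumption \ref{as:EB}, the scheme \eqref{scheme} satisfies \eqref{mainbound} with $\varrho=\varrho_*$. As $t\to\infty$,
\[
-t\log\varrho_*\to4\varphi^{-5/2}=1.2011\ldots
\]
\end{theorem}
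\begin{proof}
Write $q=\varrho_*$. Since $\theta,s\in(0,1)$, we have $q\in(0,1)$, and
\[
\frac{1-q}{1+q}=\frac{1-\theta^2}{1+\theta^2}\cdot\frac{1-s^2}{1+s^2}=K(s).
\]
This is \eqref{rhostar}. Also $\gamma<2(1-q)<2(1-\beta)$, so \eqref{range} holds. Next, $\delta=q-\theta$, so $Q(x)=(x-q)(x+\theta)$ and $\varrho_0=q$. Finally,
\[
q\xi^2-1=\frac{(1-q)(1-\theta^2q)}{q(1+\theta)^2},\qquad
1-q\eta^2=\frac{(1-q)(q-\theta^2)}{q(1-\theta)^2}.
\]
Since $q-\theta^2=s^2(1-\theta^2q)$ and $s=t(1-\theta)/(1+\theta)$, the second quantity is $t^2$ times the first. Thus $\Phi(q)=1+t^2$ and $\varrho_u=q$.

As $t\to\infty$, \eqref{seq} gives $s^2\to\sqrt5-2=\varphi^{-3}$. Then $(1-s^2)/(1+s^2)\to\varphi^{-1}$ and $tK(s)\to2\varphi^{-5/2}$. The limit follows from $-\log q=2\operatorname{artanh}K(s)$.
\end{proof}

\begin{remark}
With the parameters \eqref{best}, the scheme can be written as
\[
v^k=\varrho_*v^{k-1}+(1-\varrho_*)\tilde z^k,\qquad z^{k+1}=\theta r^k+(1-\theta)v^k,
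\]
as one sees by eliminating $v^k$. It is thus a Halpern step with constant weight, anchored at an exponential moving average of the proximal points.
\end{remark}

\section{Optimality of the bounds}\label{sc:optimal}
We first compare $\varrho_*$ with the known factors and show that it is attained. We then prove lower bounds for stationary schemes and for arbitrary deterministic methods.

\begin{proposition}\label{prop:compare}
For every $t>0$, we have $\varrho_*<\min(\varrho_{\rm GY},\varrho_{\rm R})$.
\end{proposition}
\begin{proof}
Taking $s=t/\sqrt{1+4t^2}$ in \eqref{rhostar} gives
\[
\frac{1-\varrho_*}{1+\varrho_*}\ge K_0:=\frac{\sqrt{1+4t^2}}{1+2t^2}\cdot\frac{1+3t^2}{1+5t^2}>\frac1{1+2t^2}=\frac{1-\varrho_{\rm GY}}{1+\varrho_{\rm GY}},
\]
because $(1+4t^2)(1+3t^2)^2-(1+5t^2)^2=8t^4+36t^6$. So $\varrho_*<\varrho_{\rm GY}$.

If $t\le2/e$, then $(t/N)^{2/N}$ increases for $N\ge2$, so $\varrho_{\rm R}=\min(t^2,t/2)\ge\varrho_{\rm GY}$. If $t>2/e$, then the increasing function $t\sqrt{1+4t^2}/(1+2t^2)$ exceeds $0.62$. Hence $tK_0>0.62\cdot\frac35>1/e$ and $-\log\varrho_*\ge2K_0>2/(et)$. Now use \eqref{restart}.
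\end{proof}

The rotation used in \cite{TY18,GY19} remains a worst case in the presence of momentum.

\begin{example}\label{ex:rot}
Suppose that $\varrho_u\ge\varrho_0$, as in Theorem \ref{thm:best}, and let $q=\varrho$. Then $q(t^2\xi^2+\eta^2)=1+t^2$. The operator $T(z)=iz/a$ on $\C$ is maximal monotone and satisfies Assumption \ref{as:Lip} with $z^*=0$ and $\tau=\infty$. We have $y^k=tu^k/(t+i)$ and $g^k=iu^k/(t+i)$, so \eqref{rec} reads
\[
u^{k+1}=\frac{t(1+\beta)+i\delta}{t+i}\,u^k-\beta\,\frac{t-i}{t+i}\,u^{k-1}.
\]
Checking their sum and product shows that the characteristic roots are
\[
\zeta_+=q\,\frac{t\xi+i\eta}{t+i},\qquad \zeta_-=\beta\,\frac{t\xi-i\eta}{t+i}.
\]
Since $|\zeta_+|^2=q$, the run $z^k=\zeta_+^k$ has $\|u^k\|^2=\varrho^k$. Since $|\zeta_-|<|\zeta_+|<1$, the start $z^1=z^0\ne0$ has the same asymptotic factor.
\end{example}

\subsection{Stationary schemes}
Consider any scheme that forms a fixed affine combination of finitely many past iterates and proximal points:
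\begin{equation}\label{multi}
z^{k+1}=\sum_{j=0}^p\bigl(\alpha_j\tilde z^{k-j}+\alpha_j'(z^{k-j}-\tilde z^{k-j})\bigr),\quad k\ge p,\qquad \sum_{j=0}^p\alpha_j=1 .
\end{equation}
The coefficients are real and may depend on $t$. A \emph{run} is a sequence generated by \eqref{multi} from some $z^0,\ldots,z^p$. The scheme \eqref{scheme} is of this form with $p=1$.

\begin{theorem}\label{thm:stationary}
For every $t>0$ and every scheme \eqref{multi}, there are a maximal monotone operator $T$ on $\R^2$ or $\R^4$, a constant $C>0$, and a run satisfying Assumption \ref{as:EB} with $k_0=0$, such that
\[
\dist(z^k,\zer(T))^2\ge\|z^k-\tilde z^k\|^2\ge C\varrho_*^k\qquad\text{for all }k\ge0 .
\]
\end{theorem}

The first inequality always holds, by \eqref{mono}. For the second we show that, if no linear operator in the plane is slow enough, then two spirals can be combined into a slow monotone trajectory.

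In this subsection $q:=\varrho_*$ and $\rho:=\sqrt q=e^{-\ell}$. We put $h(\omega):=|1-\rho e^{i\omega}|^2$ and write $\avg$ for the mean over $\omega\in[-\pi,\pi]$. To \eqref{multi} we attach
\[
P(\zeta):=\zeta^{p+1}-\sum_{j=0}^p\alpha_j\zeta^{p-j},\qquad
Q(\zeta):=\zeta^{p+1}-\sum_{j=0}^p\alpha_j'\zeta^{p-j},\qquad \Lambda:=-\frac{tP}{Q}.
\]
For \eqref{scheme}, this $Q$ is the polynomial in \eqref{PhiQ}. If $P(\zeta)Y+Q(\zeta)G=0$, then $\tilde z^k=\zeta^kY$ and $z^k=\zeta^k(Y+G)$ satisfy the recursion \eqref{multi}.

Let
\[
\Omega:=\{\lambda\in\C:|\lambda|<1\text{ or }\re\lambda<0\}.
\]
The map $\lambda\mapsto(1+i\lambda)/(1-i\lambda)$ takes $\Omega$ conformally onto the sector $-\pi<\arg<\pi/2$. Hence
\begin{equation}\label{Psi}
\Psi(\lambda):=\arg\frac{1+i\lambda}{1-i\lambda}=\arg\bigl(1-|\lambda|^2+2i\re\lambda\bigr)\in(-\pi,\pi/2)
\end{equation}
is harmonic on $\Omega$, with $\Psi(0)=0$ and $\Psi(-t)=-2\arctan t$.

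Call $\zeta\neq0$ a \emph{mode} if $Q(\zeta)=0$ or $\Lambda(\zeta)\notin\Omega$. In these two cases take $(Y,G)=(0,1)$ and $(Y,G)=(t,\Lambda(\zeta))$, respectively. Then $T^{-1}(w)=(cY/G)w$ defines a maximal monotone operator on $\C$ that satisfies Assumption \ref{as:Lip} with $\tau=\infty$. For this operator, $z^k=\zeta^k(Y+G)$ is a run with $\|z^k-\tilde z^k\|=|G||\zeta|^k$.

Suppose that there is no mode with $|\zeta|>\rho$. Then $\Psi\circ\Lambda$ is bounded and harmonic on $\{|\zeta|>\rho\}\cup\{\infty\}$. Let $\psi(\omega)$ be its boundary value at $\rho e^{i\omega}$. Since $\Lambda(\infty)=-t$ and $\Lambda(1)=0$, Poisson's formula at $\infty$ and at $1$ gives $\avg\psi=-2\arctan t$ and $\avg(\psi/h)=0$. Thus, for any constant $h_0$,
\begin{equation}\label{Poisson}
\avg\bigl[(h_0/h-1)\psi\bigr]=2\arctan t .
\end{equation}

To choose $h_0$, let $A:=2\arctan\theta$ and $B:=2\arctan s$, with $\theta$ and $s$ from Theorem \ref{thm:best}. Both angles lie in $(0,\pi/2)$, and
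\begin{equation}\label{trig}
\frac{1-q}{1+q}=\cos A\cos B,\qquad \sin A\cos B=\sin^2B,\qquad t+\frac1t=\frac{2\cos^2B}{\sin B\cos A}.
\end{equation}
The first two relations restate \eqref{rhostar} and \eqref{seq}. The third follows from the second and $t^{\pm1}=(1\mp\cos B)(1\pm\sin A)/(\sin B\cos A)$. We set
\[
h_0:=(1+q)\cos^2A .
\]

\begin{lemma}\label{lem:kernel}
There is $\omega_0\in(0,\pi)$ with $h(\omega_0)=h_0$. For $j\ge1$, let
\[
F_j(\omega):=\frac{\cosh j\ell-\cos j\omega}{\cosh\ell-\cos\omega}=\frac{|1-\rho^je^{ij\omega}|^2}{\rho^{j-1}h(\omega)} .
\]
If $h(\omega_1)\le h_0\le h(\omega_2)$, then $F_j(\omega_1)\ge F_j(\omega_2)$ for all $j\ge1$.
\end{lemma}
\begin{proof}
Let $\epsilon:=\sin^2B$ and $\epsilon':=2\rho/(1+q)<1$. By \eqref{trig}, $\epsilon'^2=1-\cos^2A\cos^2B=\epsilon+\epsilon^2$. Hence $\epsilon<\epsilon'$ and $\epsilon<1/\varphi$. Also $h_0=(1+q)(1-\epsilon'^2)/(1-\epsilon)$ and $(1\pm\rho)^2=(1+q)(1\pm\epsilon')$, so
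\[
\frac{h_0}{(1-\rho)^2}-1=\frac{\epsilon'+\epsilon}{1-\epsilon}>0,\qquad
1-\frac{h_0}{(1+\rho)^2}=\frac{\epsilon'-\epsilon}{1-\epsilon}>0 .
\]
Thus $\omega_0$ exists. The quotient of these two quantities is the square of $\kappa:=\tan(\omega_0/2)/\tanh(\ell/2)$. Therefore
\[
\omega_0/\ell\le\kappa=\sqrt{1+\epsilon}+\sqrt\epsilon<2.1 .
\]
We claim that
\begin{equation}\label{pos}
\sinh j\ell+\kappa\sin j\omega_0\ge0\qquad\text{for all }j\ge1 .
\end{equation}
This is clear if $j\omega_0\le\pi$. Otherwise $\sinh j\ell>\sinh(\pi/2.1)>2.1>\kappa$.

Write $\Delta(b):=1-2bx+x^2$, where $x$ is a formal variable. The generating function of the Chebyshev polynomials gives
\[
\sum_{j\ge1}F_j(\omega)x^j=\frac{x(1-x^2)}{\Delta(\cosh\ell)\Delta(\cos\omega)} .
\]
Consequently $\sum_j\bigl(F_j(\omega)-F_j(\omega_0)\bigr)x^j$ equals $2(\cos\omega-\cos\omega_0)$ times the product of the two series
\begin{align*}
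\frac{x(1+x)}{(1-x)\Delta(\cos\omega)}&=\sum_{j\ge1}\frac{1-\cos j\omega}{1-\cos\omega}\,x^j,\\
\frac{x(1-x)^2}{\Delta(\cosh\ell)\Delta(\cos\omega_0)}&=\frac{\tanh(\ell/2)}{\cosh\ell-\cos\omega_0}\sum_{j\ge1}(\sinh j\ell+\kappa\sin j\omega_0)\,x^j .
\end{align*}
The first expansion is the case $\ell=0$ of the preceding formula, with coefficients $j^2$ at $\omega=0$. The second follows from
\[
(\cosh\ell-\cos\omega_0)(1-x)^2=(\cosh\ell-1)\Delta(\cos\omega_0)+(1-\cos\omega_0)\Delta(\cosh\ell).
\]
By \eqref{pos}, both series have nonnegative coefficients. So $F_j(\omega)-F_j(\omega_0)$ is a nonnegative multiple of $\cos\omega-\cos\omega_0$, and hence of $h_0-h(\omega)$.
\end{proof}

\begin{lemma}\label{lem:integral}
For $m>0$, let $\psi_m:=\arccot(mh)$ where $h\le h_0$, and $\psi_m:=\arccot(mh)-\pi$ where $h>h_0$. Then
\[
\mathcal I(m):=\avg\bigl[(h_0/h-1)\psi_m\bigr]\le2\arctan t .
\]
\end{lemma}
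\begin{proof}
Let $m_*:=\tan B/h_0$. We first show that $\mathcal I(m_*)=2\arctan t$. For the scheme of Theorem \ref{thm:best}, $P=(\zeta-1)(\zeta-\theta q)$ and $Q=(\zeta-q)(\zeta+\theta)$. On $|\zeta|=\rho$ we have $|\zeta-q|^2=qh$ and $2\re\zeta=1+q-h$. Expanding and using \eqref{trig} gives
\begin{align*}
-2\re(P\bar Q)&=q(1-\theta^2)\bigl[(1-q)^2-(1+q)(1-\sin A\cos B)h\bigr]\\
&=q(1-\theta^2)(1+q)\cos^2B\,(h_0-h),\\
|Q|^2-t^2|P|^2&=q\theta(1+t^2)\,h\,(h_0'-h)
\end{align*}
for some constant $h_0'$. Both left sides vanish at the point $\zeta_+$ of Example \ref{ex:rot}, where $tP+iQ=0$. Hence $h_0'=h_0$. By \eqref{trig},
\[
\frac{\theta}{1-\theta^2}\cdot\frac{t+1/t}{(1+q)\cos^2B}=\frac{\sin A}{h_0\sin B}=m_* .
\]
So $1-|\Lambda|^2+2i\re\Lambda$ is a positive multiple of $(h_0-h)(m_*h+i)$ on the circle. This means that $\psi=\psi_{m_*}$ except at $\pm\omega_0$. By Theorem \ref{thm:best}, this scheme has no mode with $|\zeta|>\rho$, and \eqref{Poisson} gives $\mathcal I(m_*)=2\arctan t$.

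It remains to show that $m_*$ maximizes $\mathcal I$. We have $\mathcal I'(m)=\avg\frac{h-h_0}{1+m^2h^2}$. Let $Z:=\avg\frac1{1+im_*h}$. The standard formula $\bigl(\avg\frac1{b-b'\cos\omega}\bigr)^{-2}=b^2-b'^2$ gives
\[
Z^{-2}=1-m_*^2(1-q)^2+2im_*(1+q)=\frac{\cos^2A-\sin^2B+2i\tan B}{\cos^2A}=\frac{(1+i\tan B)^2}{\cos^2A},
\]
because $\sin^2A+\sin^2B=\tan^2B$ by \eqref{trig}. Thus $(1+im_*h_0)Z$ is real. Its imaginary part is $-m_*\mathcal I'(m_*)$, so $\mathcal I'(m_*)=0$. With $R(h):=(1+m_*^2h^2)/(1+m^2h^2)$, we obtain
\[
\mathcal I'(m)=\avg\frac{(h-h_0)(R(h)-R(h_0))}{1+m_*^2h^2}.
\]
The function $R$ is increasing if $m<m_*$ and decreasing if $m>m_*$. Hence $\mathcal I'\ge0$ on $(0,m_*)$ and $\mathcal I'\le0$ on $(m_*,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stationary}]
If there is a mode with $|\zeta|\ge\rho$, the associated linear operator proves the theorem. Assume that there is none. Then \eqref{Poisson} holds, and $\psi$ is continuous with values in a compact subset of $(-\pi,\pi/2)$. With $\inf\emptyset=\infty$ and $\sup\emptyset=0$, we therefore have
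\begin{align*}
m_1&:=\inf\{\cot\psi(\omega)/h(\omega): h(\omega)\le h_0,\ \psi(\omega)>0\}>0,\\
m_2&:=\sup\{\cot\psi(\omega)/h(\omega): h(\omega)>h_0,\ \psi(\omega)<-\pi/2\}<\infty .
\end{align*}

Suppose that $m_2\le m_1$, and pick $m\in[m_2,m_1]\cap(0,\infty)$. Then $\psi\le\psi_m$ where $h\le h_0$, and $\psi\ge\psi_m$ where $h>h_0$. The two functions differ on a set of positive measure, because $\psi_m$ jumps at $\omega_0$. So \eqref{Poisson} gives $2\arctan t<\mathcal I(m)$, contrary to Lemma \ref{lem:integral}.

Hence $m_1<m_2$. There are thus $\omega_1$ and $\omega_2$, admissible in the infimum and the supremum respectively, with
\begin{equation}\label{cross}
\frac{\cot\psi(\omega_1)}{h(\omega_1)}<\frac{\cot\psi(\omega_2)}{h(\omega_2)} .
\end{equation}
For $l=1,2$, put $\zeta_l:=\rho e^{i\omega_l}$ and $\Lambda_l:=\Lambda(\zeta_l)$. By \eqref{Psi}, $\re\Lambda_1>0>\re\Lambda_2$ and $1-|\Lambda_l|^2=2\re\Lambda_l\cot\psi(\omega_l)$. Let $Y_l:=(2h(\omega_l)|\re\Lambda_l|)^{-1/2}$, and define in $\C^2$
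\[
y^k:=(\zeta_1^kY_1,\ \zeta_2^kY_2),\qquad g^k:=t^{-1}(\zeta_1^k\Lambda_1Y_1,\ \zeta_2^k\Lambda_2Y_2).
\]
By \eqref{cross} and Lemma \ref{lem:kernel}, for all $k\ge0$ and $j\ge1$,
\begin{align*}
\|y^k\|^2-t^2\|g^k\|^2&=q^k\Bigl(\frac{\cot\psi(\omega_1)}{h(\omega_1)}-\frac{\cot\psi(\omega_2)}{h(\omega_2)}\Bigr)<0,\\
2t\,\langle y^{k+j}-y^k,g^{k+j}-g^k\rangle&=q^k\rho^{j-1}\bigl(F_j(\omega_1)-F_j(\omega_2)\bigr)\ge0 .
\end{align*}
Letting $j\to\infty$ gives $\langle y^k,g^k\rangle\ge0$. So the set $\{(y^k,g^k/c):k\ge0\}\cup\{(0,0)\}$ is monotone, and it lies in the graph of a maximal monotone operator $T$. For $z^k:=y^k+g^k$ we have $J_{cT}(z^k)=y^k$, and \eqref{multi} holds in each complex coordinate. This run satisfies \eqref{EB} with $z^*=0$ for all $k$, and $\|g^k\|^2=q^k\|g^0\|^2>0$.
\end{proof}

\subsection{Arbitrary deterministic methods}
The last operator satisfies the error bound along the run, but we do not claim that it satisfies Assumption \ref{as:Lip}. The next bound is smaller than $\varrho_*$ for large $t$, but it holds under Assumption \ref{as:Lip} with $\tau=\infty$. It covers every \emph{deterministic method}, meaning any rule that computes $z^{k+1}$ from $z^0$ and $J_{cT}(z^0),\ldots,J_{cT}(z^k)$. Adaptive restarts and Anderson acceleration are examples. Let
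\[
\varrho_{\rm lb}:=\Bigl(\frac{\sin\vartheta}{\sin(\vartheta+\pi/3)}\Bigr)^2,\qquad \vartheta:=\frac23\arctan t .
\]

\begin{theorem}\label{thm:all}
For every $t>0$ and $N\ge1$ there is a dimension $n$ with the following property. For every deterministic method and every $z^0\in\R^n$, some affine monotone $T:\R^n\to\R^n$ with an $a$-Lipschitz inverse has a zero $z^*$ with
\[
\|z^0-z^*\|=1\qquad\text{and}\qquad\|z^N-z^*\|^2\ge\varrho_{\rm lb}^N .
\]
\end{theorem}
\begin{proof}
By \eqref{Psi}, the function
\[
H(\lambda):=\Bigl|\frac{1+i\lambda}{1-i\lambda}\Bigr|^{2/3}e^{\frac{2i}3(\Psi(\lambda)+\pi)}
\]
maps $\Omega$ conformally onto the upper half-plane, with $H(0)=e^{2\pi i/3}$ and $H(-t)=e^{i(2\pi/3-2\vartheta)}$. So $b:=(H-H(-t))/(H-\overline{H(-t)})$ maps $\Omega$ onto the unit disc, with $b(-t)=0$ and $|b(0)|^2=\varrho_{\rm lb}$.

Let $\chi(\lambda):=t/(t+\lambda)$, and let $\mathfrak m$ be the harmonic measure of $\Omega$ at $0$. If $f$ is a polynomial of degree at most $N$ with $f(1)=1$, then $b^Nf(\chi)$ is bounded and analytic on $\Omega$. Therefore
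\begin{equation}\label{BW}
\int_{\partial\Omega}|f(\chi)|^2\,d\mathfrak m\ge|b(0)^Nf(1)|^2=\varrho_{\rm lb}^N .
\end{equation}
By Carath\'eodory's theorem, there are points $\lambda_1,\ldots,\lambda_d\in\partial\Omega$ and positive weights $\pi_1,\ldots,\pi_d$ that reproduce the $\mathfrak m$-integrals of $\chi^j\bar\chi^l$ for $0\le j,l\le N$. On $\C^d=\R^{2d}$, let
\[
L:=a^{-1}\operatorname{diag}(\lambda_j),\qquad J:=(I+cL)^{-1}=\operatorname{diag}(\chi(\lambda_j)),\qquad x^*:=(\sqrt{\pi_j})_j .
\]
Then $\|x^*\|=1$. Since $\re\lambda_j\ge0$ and $|\lambda_j|\ge1$, the map $L$ is monotone and $\|L^{-1}\|\le a$.

For $k\le N$, let $E_k$ consist of the vectors $x^*-f(J)x^*$, where $f$ is a real polynomial of degree at most $k$ with $f(1)=1$. This is a real subspace, and it has dimension $k$ because $\mathfrak m$ has infinite support. The map $x\mapsto x^*+J(x-x^*)$ sends $E_k$ into $E_{k+1}$ for $k<N$, and \eqref{BW} gives $\dist(x^*,E_N)^2\ge\varrho_{\rm lb}^N$. Choose an orthonormal basis $e_1,\ldots,e_{2d}$ with $E_k=\operatorname{span}(e_1,\ldots,e_k)$ for $k\le N$.

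Let $n=2d+N$, and translate so that $z^0=0$. For a linear isometry $U:\R^{2d}\to\R^n$, put
\[
T(z):=UL(U^\top z-x^*)+a^{-1}(I-UU^\top)z .
\]
This operator is monotone, its inverse is $a$-Lipschitz, and its zero is $z^*=Ux^*$. Its resolvent is
\[
J_{cT}(z)=U\bigl(x^*+J(U^\top z-x^*)\bigr)+\tfrac t{1+t}(I-UU^\top)z .
\]
We choose the columns $Ue_j$ in order, each orthogonal to the previous columns and to $z^0,\ldots,z^{\min(j-1,N)}$. The dimension leaves room for this. The choice is not circular. It ensures that $U^\top z^k\in E_k$, so $J_{cT}(z^k)$, and hence $z^{k+1}$, depends only on the first $k+1$ columns. Finally, $U^\top z^N\in E_N$ gives $\|z^N-z^*\|\ge\|U^\top z^N-x^*\|\ge\dist(x^*,E_N)$.
\end{proof}

Since $\vartheta=\pi/3-2/(3t)+O(t^{-3})$, we have $-t\log\varrho_{\rm lb}\to8/(3\sqrt3)$ as $t\to\infty$. Table \ref{tab} collects the factors. In the limit of large $t$, the restart bound requires about $1.63$ times as many evaluations per digit as Theorem \ref{thm:best}. In the same limit, no deterministic method can save more than $22\%$ over Theorem \ref{thm:best} in the worst case.

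\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
 & $t=1$ & $t=10$ & $t=100$ & $-\log(\text{factor})$, $t\to\infty$\\
\hline
Best relaxed PPA, $\varrho_{\rm GY}$ & $0.5000$ & $0.9901$ & $0.9999$ & $1/t^2$\\
Restart bound, $\varrho_{\rm R}$ & $0.4807$ & $0.9291$ & $0.9927$ & $0.7358/t$\\
Theorem \ref{thm:best}, $\varrho_*$ & $0.3333$ & $0.8869$ & $0.9881$ & $1.2011/t$\\
Lower bound, $\varrho_{\rm lb}$ & $0.2500$ & $0.8575$ & $0.9847$ & $1.5396/t$\\
\hline
\end{tabular}
\caption{Factors for the squared distance, per resolvent evaluation.}\label{tab}
\end{table}

\section{Concluding remarks}\label{sc:conclusions}
One momentum term lowers the best factor of the relaxed PPA from $t^2/(1+t^2)$ to $\varrho_*$, under the same regularity condition and with the same number of resolvent evaluations per iteration. The new factor is attained by a rotation. Under the error bound \eqref{EB}, longer memory cannot improve it within the class of stationary linear schemes.

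The contraction at each step holds for $V_k$, while the distance itself converges R-linearly. The parameters \eqref{best} require an upper bound on $a$, although Theorem \ref{thm:main} guarantees linear convergence even if that bound is wrong. We have also kept $c$ fixed and, unlike the restart analyses \cite{AHLL23,LY24}, used an error bound relative to a single solution. Finally, for arbitrary deterministic methods under Assumption \ref{as:Lip} with $\tau=\infty$, our results place the best dimension-free factor in $[\varrho_{\rm lb},\varrho_*]$. Its exact value remains open.

\end{document}
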